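\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{importedlemma}[theorem]{Imported Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The Price of a Single Batch:\\ An Eckart--Young Theorem for Nonsymmetric Trace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

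\begin{document}
\maketitle

\begin{abstract}
Hutch++ estimates the trace of any square matrix $A$ to error $\eps\|A\|_*$ from $O(1/\eps)$ products $Ax$, made in two rounds. For positive semidefinite (PSD) matrices, one round is enough. We show that this fails for general matrices, and we find the full tradeoff. For every schedule of rounds with $M$ products in total, $k$ of them outside the largest round, the optimal worst-case error in high dimension is $\Theta(\|A\|_*/\sqrt{M(k+1)})$.

When one batch of $m$ products is accompanied by $k=o(m)$ adaptive ones, we also find the leading constant. Over complex matrices whose singular values are bounded by any given square-summable sequence $\sigma_1\ge\sigma_2\ge\cdots$, the minimax mean squared error is $(1+o(1))\frac1m\sum_{i>k}\sigma_i^2$. Thus each adaptive product removes exactly one singular value. Over the reals the same formula holds for every fixed sequence and fixed $k$, and it holds uniformly up to a factor of two. On the nuclear norm unit ball the minimax mean squared error is $(1+o(1))/(4km)$ for $1\le k=o(m)$. Finally, for real matrices that are PSD in an unknown basis of condition number at most $1+\alpha\le2$, relative error $\eps$ in one round costs $\Theta(1/\eps+\alpha^2/\eps^2)$ products.
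\end{abstract}

\section{Introduction}

In implicit trace estimation, a $d\times d$ matrix $A$ is hidden behind an oracle $x\mapsto Ax$, and we wish to approximate $\tr(A)$ with a number of oracle calls that does not grow with $d$. The way the calls are grouped also matters. Queries that are known at the same time can run in parallel, or share a pass over the data that defines $A$. A query that depends on an earlier answer has to wait. The ideal algorithm puts all of its queries, or nearly all, in one batch.

For PSD matrices this is possible at the optimal rate \cite{MMMW21,JPWZ21}. Many implicit matrices are not symmetric, however. Examples include Jacobians, functions of directed graphs and preconditioned operators, and the code that applies such a matrix may offer no way to apply its transpose \cite{BHOT24,HHT26}. We ask how much adaptivity is needed to estimate their traces.

\subsection{The Hutch++ Estimator}

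The estimator of Girard and Hutchinson \cite{Gir87,Hut90} averages $g^TAg$ over $n$ random vectors $g$. For Gaussian vectors its variance is at most $2\|A\|_F^2/n$. Meyer, Musco, Musco and Woodruff \cite{MMMW21} reduce this variance by deflation. Their algorithm Hutch++ draws random matrices $S$ and $G$, the latter with $n$ columns, finds an orthonormal basis $Q$ for the range of $AS$, and outputs
\begin{equation}\label{eq:hpp}
\tr(Q^TAQ)+\tfrac1n\tr\big(G^T(I-QQ^T)A(I-QQ^T)G\big).
\end{equation}
With $O(1/\eps)$ queries this is a $(1\pm\eps)$ approximation to the trace of a PSD matrix. Only the product $AQ$ has to wait for earlier answers, since \eqref{eq:hpp} can be assembled from $AQ$ and $AG$.

The same paper extends the result in two directions. For an arbitrary square matrix, the error is at most $\eps\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For a PSD matrix, a variant called NA-Hutch++ achieves the same rate with no adaptivity. It is natural to hope for both extensions at once.

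\subsection{Our results}

We show that the two extensions cannot be combined, and we determine what each adaptive query is worth. Throughout, arithmetic is exact, and matrices and queries have entries in the same field $\F\in\{\R,\C\}$.

An algorithm follows the \emph{schedule} $(m_1,\dots,m_r)$ if it asks for $m_j$ products $Ax$ in round $j$, chosen using only its own randomness and the answers from earlier rounds. Up to constants, only two features of a schedule matter.

\begin{theorem}\label{thm:schedule}
There are constants $c,C>0$ with the following property. Fix a schedule, and let $M=\sum_jm_j$ and $k=M-\max_jm_j$. Some algorithm with this schedule outputs, for every square matrix $A$ and with probability at least $4/5$, an estimate $T$ with
\[
|T-\tr(A)|\le\frac{C}{\sqrt{M(k+1)}}\,\|A\|_* .
\]
In any dimension $d\ge CM$, no algorithm with this schedule meets the same guarantee with $c$ in place of $C$.
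\end{theorem}

So a non-adaptive algorithm needs $\Omega(1/\eps^2)$ queries, which is the rate of Hutchinson's estimator. The rate of Hutch++ is attainable exactly when a constant fraction of the queries lies outside the largest round.

Our main result refines Theorem~\ref{thm:schedule} to individual singular value profiles and gives the leading constant. Its lower bound allows even some products with the adjoint.

\begin{definition}
An \emph{$(m,k)$-algorithm} makes one batch of $m$ queries $Ax$ and at most $k$ single queries, which may come before or after the batch. The batch and each single query may depend on all earlier answers. A single query made after the batch may ask for $A^*x$ instead of $Ax$.

For a nonincreasing, nonnegative, square-summable sequence $\sigma$, let $\tail_k(\sigma)=\sum_{i>k}\sigma_i^2$ and
\[
\cR_\F(\sigma;m,k)=\sup_d\ \inf_T\ \sup_{A}\ \E\,|T-\tr(A)|^2 .
\]
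Here $T$ ranges over randomized $(m,k)$-algorithms, and $A$ over matrices in $\F^{d\times d}$ with $\sigma_i(A)\le\sigma_i$ for all $i$.
\end{definition}

\begin{theorem}\label{thm:main}
There are constants $\gamma_0,C>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $k+1\le\gamma^4m$, and put $\ell=\lfloor\gamma^4m\rfloor$ and $L=\lceil m/\gamma^4\rceil$. For every $\sigma$,
\begin{gather*}
(1-C\gamma)\,\frac{\tail_k(\sigma)}m\ \le\ \cR_\C(\sigma;m,k)\ \le\ (1+C\gamma)\,\frac{\tail_k(\sigma)}m,\\
(1-C\gamma)\,\frac{\tail_k(\sigma)+\tail_L(\sigma)}m\ \le\ \cR_\R(\sigma;m,k)\ \le\ (1+C\gamma)\,\frac{\tail_k(\sigma)+\tail_\ell(\sigma)}m .
\end{gather*}
The upper bounds are achieved by Algorithm~\ref{alg:batch} with $s=\lceil\gamma^3m\rceil$ and $q=\lceil\gamma m\rceil$. This algorithm is unbiased, runs in two rounds, and uses neither $\sigma$ nor $A^*$.
\end{theorem}

By the Eckart--Young theorem, $\tail_k(\sigma)$ is the squared Frobenius error of the best rank-$k$ approximation to a matrix with singular values $\sigma$. Theorem~\ref{thm:main} says that the same quantity governs trace estimation, with no slack in the index $k$. In particular, matrices of rank $k+1$ already force the Monte Carlo rate. Over the reals there are three ranges. A singular value $\sigma_i$ contributes nothing if $i\le k$, contributes $\sigma_i^2/m$ if $k<i\ll m$, and contributes $2\sigma_i^2/m$ if $i\gg m$.

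\begin{algorithm}[H]
\caption{Batch-Hutch++}\label{alg:batch}
\textbf{input}: Oracle for $A\in\F^{d\times d}$. Budgets $m,k$. Sketch sizes $s,q$ with $q\ge s+2$ and $n=m-s-2q\ge1$.\\
\textbf{output}: Estimate of $\tr(A)$.
\begin{algorithmic}[1]
\STATE Draw independent standard Gaussian $S\in\F^{d\times s}$, $R_1,R_2\in\F^{d\times q}$ and $G\in\F^{d\times n}$.
\STATE \emph{Batch:} query $AS$, $AR_1$, $AR_2$ and $AG$. Let $Q$ be an orthonormal basis for the range of $AS$.
\STATE Let $U$ hold the top $\min\{k,\rank Q\}$ left singular vectors of $Q^*AR_1$. Set $V=QU$ and $P=I-VV^*$.
\STATE \emph{Second round:} query $AV$.
\STATE Set $\tilde A=(AR_2)(Q^*R_2)^+Q^*$, kept in factored form.
\STATE \textbf{return} $T=\tr(V^*AV)+\tr(P\tilde AP)+\frac1n\tr\big(G^*P(A-\tilde A)PG\big)$.
\end{algorithmic}
\end{algorithm}

The last line needs no new queries, because $APG=AG-(AV)V^*G$. The control variate $\tilde A$ is what halves the contribution of the middle range over the reals.

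\begin{corollary}\label{cor:limits}
The following hold over both fields.
\begin{enumerate}
\item For fixed $\sigma$ and $k$, $\ \lim_{m\to\infty}m\,\cR_\F(\sigma;m,k)=\tail_k(\sigma)$.
\item Fix $0<p<2$ and let $(k+1)/m\to0$. The minimax mean squared error of $(m,k)$-algorithms on the Schatten-$p$ unit ball, in the worst dimension, is
\[
\frac{1+o(1)}m\ \max_{r\in\mathbb N,\ r>k}\frac{r-k}{r^{2/p}} .
\]
For the nuclear norm this is $(1+o(1))/m$ if $k=0$, and $(1+o(1))/(4km)$ if $k\ge1$.
\end{enumerate}
\end{corollary}

For comparison, the variance analysis of \cite{MMMW21} gives about $2/(km)$ when $Q$ has $k$ columns and $1\ll k\ll m$. In this regime that bound can be improved by a factor of eight, and no further.

Finally, we show that the relative error guarantee of NA-Hutch++ tolerates only a little asymmetry. Call a real matrix \emph{$\alpha$-PSD} if it equals $JKJ^{-1}$, where $K$ is PSD and $\|J\|_2\|J^{-1}\|_2\le1+\alpha$. The algorithm is not given $J$.

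\begin{theorem}\label{thm:near}
Let $0\le\alpha\le1$ and let $\eps$ be below an absolute constant. In the worst dimension, $\Theta(1/\eps+\alpha^2/\eps^2)$ non-adaptive queries $Ax$ are necessary and sufficient to compute a $(1\pm\eps)$ approximation to the trace of every $\alpha$-PSD matrix with probability $4/5$. With two rounds, $O(1/\eps)$ queries suffice.
\end{theorem}

Two cases of the leading constant remain open. We do not determine it when $k$ is proportional to $m$. Over the reals, we also leave a gap of up to a factor of two for singular values whose index is of order $m$. Our results are theoretical, and we have not tuned Algorithm~\ref{alg:batch} for small budgets.

\subsection{Prior Work}

\textbf{Upper bounds.} For PSD matrices, Jiang, Pham, Woodruff and Zhang \cite{JPWZ21} showed that NA-Hutch++ matches Hutch++ even in its dependence on the failure probability. Nystr\"om++ \cite{PCK22} and XNysTrace \cite{ETW24} also need just one round for PSD inputs. For general matrices, XTrace \cite{ETW24} and its variants \cite{Hal25} improve on Hutch++ by reusing test vectors, and they spend half of their queries in a second round. Theorem~\ref{thm:schedule} shows that some constant fraction is unavoidable.

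Algorithm~\ref{alg:batch} is built from familiar parts. It uses the deflation of Hutch++ and the range finder of \cite{HMT11}. The matrix $\tilde A$ is a sketched least squares fit, as in single-pass low-rank approximation \cite{CW09,HMT11,TYUC17}. For nonsymmetric $A$, this fit can be a poor approximation. We use it because it leaves a nearly nilpotent residual, and Hutchinson's estimator has only half its worst-case variance on a real nilpotent matrix.

\medskip\noindent\textbf{Lower bounds.} The known lower bounds for nuclear norm error from matrix-vector products are of order at most $1/\eps$ at constant failure probability, with or without adaptivity \cite{MMMW21,JPWZ21,WZZ22,SW23}. Bounds of order $1/\eps^2$ are known for the weaker quadratic form oracle \cite{WWZ14} and for the stricter error $\eps\|A\|_F$ \cite{WZZ22,SW23}. We know of no earlier bound that trades the accuracy of a trace estimate against the number of adaptive products.

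The cost of a missing transpose is studied in \cite{SWYZ19,BHOT24,HHT26}. Closest to our work, Halikias, Hochstenbach and Townsend \cite{HHT26} show that Hutchinson's rate is optimal for estimating the Frobenius norm from products $Ax$, even adaptively. With products on both sides, $O(1/\eps)$ non-adaptive queries suffice for that problem \cite{CHMP26}. The trace behaves differently, since a second round makes the transpose unnecessary.

Our proofs track the conditional law of a Gaussian matrix under adaptive queries, an approach used in \cite{SER18,BHSW20}. For rank one and $k=0$, our instance amounts to the classical problem of estimating an inner product from a linear sketch. For the term $\tail_L$ we use random projections of unknown rank, which appear as hard instances in Swartworth and Woodruff \cite{SW23}.

\section{Preliminaries}

\textbf{Notation.} We write $A^*$ for the conjugate transpose, $A^+$ for the pseudoinverse and $A_j$ for a best approximation of rank at most $j$. The spectral, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$, and $|x|$ is the Euclidean norm. Since $\sigma_{j+1}(A)\le\|A\|_*/(j+1)$,
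\begin{equation}\label{eq:tail}
\|A-A_j\|_F^2\le\|A\|_*^2/(j+1).
\end{equation}
A \emph{standard Gaussian} matrix has independent centered Gaussian entries with $\E|g|^2=1$, circularly symmetric if $\F=\C$. We set $\chi=1$ if $\F=\R$ and $\chi=0$ if $\F=\C$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line. We take $\gamma_0$ sufficiently small.

In the lower bounds, the input is random, so we may fix the algorithm's random bits. We may also assume that its queries up to and including the batch are orthonormal. Indeed, applying Gram--Schmidt to them, and replacing any redundant query by a new one, loses no information and needs no extra adaptivity.

\medskip\noindent\textbf{Gaussian estimates.} We use the following standard facts.

\begin{importedlemma}[see \cite{HMT11,Ver12}]\label{lem:gauss}
Let $g$ be a standard Gaussian vector, and let $\Gamma\in\F^{s\times q}$ be standard Gaussian with $s\le q$.
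\begin{enumerate}
\item[(a)] For fixed square $N$, the form $g^*Ng$ has mean $\tr(N)$ and variance $v(N)=\|N\|_F^2+\chi\tr(N^2)\le2\|N\|_F^2$.
\item[(b)] For fixed $K_1,K_2$, $\ \E\|K_1\Gamma K_2\|_F^2=\|K_1\|_F^2\|K_2\|_F^2$.
\item[(c)] Each diagonal entry of $(\Gamma\Gamma^*)^{-1}$ is distributed as $|h|^{-2}$, where $h\in\F^{q-s+1}$ is standard Gaussian. In particular, $\E\|\Gamma^+\|_F^2\le s/(q-s-1)$ if $q\ge s+2$.
\item[(d)] For $u\ge s$, with probability at least $1-2e^{-u}$, all $s$ singular values of $\Gamma$ are within $C\sqrt u$ of $\sqrt q$.
\end{enumerate}
\end{importedlemma}

The complex case of (d) follows from the real case. A complex $\Gamma$ is a real $2s\times q$ standard Gaussian matrix multiplied on the left by $2^{-1/2}[\,I\ \ iI\,]$, which has orthonormal rows.

We also need the range finder bound of \cite{HMT11} with a rank constraint. We include its short proof.

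\begin{lemma}\label{lem:range}
Let $S\in\F^{d\times s}$ be standard Gaussian, let $Q$ be an orthonormal basis for the range of $AS$, and let $\Pi=I-QQ^*$. For $0\le j\le s-2$,
\[
\E\|\Pi A\|_F^2\ \le\ \E\min_{\rank B\le j}\|A-QB\|_F^2\ \le\ \Big(1+\frac j{s-j-1}\Big)\|A-A_j\|_F^2 .
\]
Consequently $\E\|\Pi A\|_F^2\le C\|A\|_*^2/(s+1)$ for every $s\ge0$.
\end{lemma}
\begin{proof}
The first inequality is immediate. For the second we may assume $j\le\rank A$. Let $Y$ hold the top $j$ right singular vectors of $A$. The matrix
\[
AS(Y^*S)^+Y^*=A_j+(A-A_j)S(Y^*S)^+Y^*
\]
has rank at most $j$, and its range lies in that of $Q$. The rows of its second summand are orthogonal to the rows of $A-A_j$, and $(A-A_j)S$ is independent of $Y^*S$. Parts (b) and (c) of Lemma~\ref{lem:gauss} now give the bound. For the last claim, take $j=\lfloor(s-1)/2\rfloor$ and use \eqref{eq:tail} if $s\ge3$. Otherwise use $\|\Pi A\|_F\le\|A\|_*$.
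\end{proof}

\section{Complexity Analysis}\label{sec:upper}

Products $Ax$ reveal the dominant column space of $A$, so they make $\Pi A$ small. A least squares fit then recovers the action of $A$ on that space and leaves the residual $A\Pi$. For symmetric $A$, these two matrices have the same norm. In general $A\Pi$ can be as large as $A$, and the second round is used to reduce it. The next lemma makes this precise.

\begin{lemma}\label{lem:var}
Let $\Pi=I-QQ^*$ and $\rho=s/(q-s-1)$. The output of Algorithm~\ref{alg:batch} satisfies $\E\,T=\tr(A)$ and
\[
\Var[T]\le\frac1n\Big((1+2\rho)\,\E\|PA\Pi\|_F^2+\chi\,\E\|\Pi A\|_F^2\Big).
\]
\end{lemma}
\begin{proof}
Let $N=P(A-\tilde A)P$. Given $S,R_1,R_2$, the output has mean $\tr(V^*AV)+\tr(PAP)=\tr(A)$ and variance $v(N)/n$. So $T$ is unbiased and $\Var[T]=\E\,v(N)/n$.

Write $AR_2=AQ(Q^*R_2)+A\Pi R_2$. Since $Q^*R_2$ has full row rank almost surely,
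\[
\tilde A=AQQ^*+\Delta,\qquad \Delta=A\Pi R_2(Q^*R_2)^+Q^* .
\]
The range of $V$ lies in that of $Q$, so $\Pi P=\Pi$ and $N=PA\Pi-P\Delta P$.

Condition on $S$ and $R_1$, which fixes $P$ and $\Pi$. The matrices $\Pi R_2$ and $Q^*R_2$ are independent. Hence $\Delta$ has mean zero, and Lemma~\ref{lem:gauss}(b,c) gives $\E\|P\Delta\|_F^2\le\rho\|PA\Pi\|_F^2$. Since $v$ is a quadratic form, the cross term has mean zero, and
\[
\E[v(N)\mid S,R_1]\le v(PA\Pi)+2\rho\|PA\Pi\|_F^2 .
\]
Finally, in the real case $\Pi P=\Pi$ gives $\tr((PA\Pi)^2)=\tr((\Pi A)^2)\le\|\Pi A\|_F^2$.
\end{proof}

We return to the sharp constants in Section~\ref{sec:variance}. For Theorem~\ref{thm:schedule}, it is enough to fit Hutch++ into the given schedule.

\begin{proof}[Proof of Theorem~\ref{thm:schedule}, upper bound]
Consider the round containing query number $\lceil M/2\rceil$. At most $M/2$ queries precede this round, at most $M/2$ follow it, and the two groups together contain at least $k$ queries. Separating the larger group from the rest cuts the schedule into two consecutive parts, each with at least $k/2$ queries.

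Run \eqref{eq:hpp}, with adjoints in place of transposes, using standard Gaussian $S$ and $G$. Give $S$ exactly $s=\lfloor k/4\rfloor$ columns. Query $AS$ before the cut, $AQ$ after it, and $AG$ in the remaining $n\ge M/2$ places. The estimate is unbiased. By Lemmas~\ref{lem:gauss}(a) and~\ref{lem:range}, its variance is at most
\[
\frac2n\,\E\|\Pi A\|_F^2\le\frac{C\|A\|_*^2}{M(k+1)} .
\]
Chebyshev's inequality completes the proof.
\end{proof}

\subsection{The Non-Adaptive Case}

With $k=0$, Algorithm~\ref{alg:batch} has no second round and $P=I$. Its error is then controlled by the asymmetry of $A$.

\begin{proof}[Proof of Theorem~\ref{thm:near}, upper bounds]
Let $A=JKJ^{-1}$. Then $\tr(A)=\tr(K)$ and $\|A\|_*\le2\tr(A)$, so the two-round claim follows from Theorem~\ref{thm:schedule}.

By polar decomposition and rescaling, we may assume that $J$ is symmetric with eigenvalues in $[1,1+\alpha]$. In an eigenbasis of $J$, each entry of $JK-KJ$ is the corresponding entry of $K$ times a number in $[-\alpha,\alpha]$. Therefore
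\[
\|A-K\|_F=\|(JK-KJ)J^{-1}\|_F\le\alpha\|K\|_F\le\alpha\tr(A).
\]
It follows that $\|A-A^T\|_F\le2\alpha\tr(A)$, and so
\[
\|A\Pi\|_F=\|\Pi A^T\|_F\le\|\Pi A\|_F+2\alpha\tr(A).
\]
For $m\ge8$, run Algorithm~\ref{alg:batch} with $k=0$, $s=\lfloor m/8\rfloor$ and $q=3s$. Then $\rho\le1$ and $n\ge m/8$. Lemmas~\ref{lem:range} and~\ref{lem:var} give $\Var[T]\le C(m^{-2}+\alpha^2/m)\tr(A)^2$. Now apply Chebyshev's inequality.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

To see why a second round helps, let $A=\phi z^*$ have rank one. A random query reveals the direction of $\phi$, and one more query in that direction gives the trace $z^*\phi$ exactly. A batch chosen without knowledge of $\phi$ is nearly orthogonal to it. Each answer in the batch is then only a noisy measurement of the component of $z$ along $\phi$, with the other components of $z$ acting as noise.

Our hard instance has rank $b>k$. We hide a dense random $b\times b$ matrix in its column space, so that a single query cannot isolate several diagonal entries at once.

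\begin{definition}\label{def:instance}
Let $0<\gamma\le\gamma_0$, $u=\gamma^3m$ and $\theta=(\gamma m)^{-1/2}$. Let $k<b\le u$ and $d\ge m/\gamma^2$, and let $\Sigma=\diag(\sigma_1,\dots,\sigma_b)$ with $\sigma_1\ge\dots\ge\sigma_b\ge0$. Draw $\Phi\in\F^{d\times b}$, $W\in\F^{b\times d}$ and $H\in\F^{b\times b}$ independently, so that $\sqrt d\,\Phi$, $\sqrt d\,W$ and $H$ are standard Gaussian. Set
\[
Z=\theta H\Phi^*+W,\qquad A=\Phi\Sigma Z .
\]
\end{definition}

\begin{lemma}\label{lem:key}
The matrix of Definition~\ref{def:instance} has the following properties.
\begin{enumerate}
\item[(a)] There is an event $\cE$, determined by $(\Phi,W,H)$ and of probability at least $1-6e^{-u}$, on which the singular values of $\Phi$ are within $C\gamma$ of $1$, $\|Z\|_2\le1+C\gamma$, and $\sigma_i(A)\le(1+C\gamma)\sigma_i$ for $i\le b$.
\item[(b)] Run any deterministic $(m,k)$-algorithm on $A$. Conditioned on all of the answers and on $\Phi$, the trace of $A$ is Gaussian. With probability at least $1-4e^{-u}$, its conditional variance is at least
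\[
\frac{1-C\gamma}{m}\sum_{i=k+1}^b\sigma_i^2 .
\]
\end{enumerate}
\end{lemma}

We prove this in Section~\ref{sec:key}. First we deduce the two query lower bounds. In both proofs, $\gamma$ is a constant small enough that $C\gamma\le0.1$ in Lemma~\ref{lem:key}. We enlarge the batch so that $u\ge10$, and then the two exceptional events have total probability below $0.01$. We also use that a real or circular complex Gaussian of variance $w$ lies within $\sqrt w/2$ of any given point with probability below $0.4$.

\begin{proof}[Proof of Theorem~\ref{thm:schedule}, lower bound]
Let $b=2(k+1)$ and $\Sigma=I$. Treat the largest round as the batch and pad it to size $m=M+\lceil10b/\gamma^3\rceil=O(M)$. This gives an $(m,k)$-algorithm, and Definition~\ref{def:instance} applies in every dimension $d\ge CM$.

Outside the exceptional events, $\|A\|_*\le2b$ and the conditional variance of the trace is at least $b/(4m)$. If $2b\eps\le\frac14\sqrt{b/m}$, the algorithm therefore achieves error $\eps\|A\|_*$ with probability less than $0.41$. So success probability $4/5$ on every input requires
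\[
\eps>\frac1{8\sqrt{bm}}=\Omega\Big(\frac1{\sqrt{M(k+1)}}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}, lower bound]
By \cite{MMMW21}, a $(1\pm\eps)$ approximation to the trace of a PSD matrix with probability above $3/4$ requires $\Omega(1/\eps)$ non-adaptive real queries. It remains to prove the bound $\Omega(\alpha^2/\eps^2)$ for $\alpha>0$.

Pad the batch by $\lceil10/\gamma^3\rceil$ queries and call its size $m$. This changes the size by at most a constant factor. Use Definition~\ref{def:instance} with $k=0$, $b=1$ and $\sigma_1=1$, and write the resulting matrix as $\phi z^T$. Let $\beta=\alpha/10$ and
\[
A'=\phi\phi^T+\beta\,\phi z^T .
\]
On $\cE$ we have $0.9\le|\phi|\le1.1$ and $|z|\le1.1$. In a suitable orthonormal basis, $A'$ is then zero apart from a block
\[
\lambda\begin{pmatrix}1&t\\0&0\end{pmatrix}
=\begin{pmatrix}1&-t\\0&1\end{pmatrix}\begin{pmatrix}\lambda&0\\0&0\end{pmatrix}\begin{pmatrix}1&t\\0&1\end{pmatrix},
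\qquad 0<\lambda\le2,\quad0\le t\le2\beta .
\]
This similarity has condition number at most $(1+t)^2\le1+\alpha$, so $A'$ is $\alpha$-PSD.

The queries are fixed in advance, so the answers for $A'$ are determined by $\phi$ and the answers for $\phi z^T$. On $\cE$, a $(1\pm\eps)$ approximation $T$ to $\tr(A')$ gives the estimate $(T-|\phi|^2)/\beta$ of $\tr(\phi z^T)$, with error at most $2\eps/\beta$. By Lemma~\ref{lem:key}(b), success probability $4/5$ forces $2\eps/\beta>\frac12\sqrt{0.9/m}$. Hence $m=\Omega(\alpha^2/\eps^2)$.
\end{proof}

\subsection{The conditional variance of the trace}\label{sec:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For (a), apply Lemma~\ref{lem:gauss}(d) to $\sqrt d\,\Phi^*$, $\sqrt d\,W$ and $H$. Note that $\sqrt{u/d}\le\gamma$, that $\theta\sqrt u=\gamma$, and that $\sigma_i(A)\le\|\Phi\|_2\|Z\|_2\,\sigma_i$.

For (b), suppose the algorithm makes $k_0$ queries before the batch. After the batch, suppose it makes $k_1$ queries to $A$ and $k_2$ queries to $A^*$. These counts may be random, but $k_0+k_1+k_2\le k$. Let $X=[x_1,\dots,x_{k_0+m}]$ hold the orthonormal queries up to and including the batch.

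\medskip\noindent\emph{Step 1: the conditional law.} Condition on $\Phi$, which has full column rank almost surely, and let $B=\Sigma Z$. A query $Ax$ reveals exactly $Bx$, and a query $A^*x$ reveals exactly $B^*(\Phi^*x)$. We claim that at every stage, $B$ is conditionally distributed as a known matrix plus $\Psi^{1/2}\Xi\,\Omega^{1/2}$, where $\Xi$ is standard Gaussian and $\Psi,\Omega$ are PSD. This holds initially with
\[
\Psi_0=\Sigma^2,\qquad\Omega_0=\theta^2\Phi\Phi^*+I/d .
\]
Given the earlier answers, the next query is fixed. Revealing $Bx$ replaces $\Xi$ by $\Xi(I-P_x)$, where $P_x$ projects onto the span of $\Omega^{1/2}x$. So it preserves $\Psi$ and replaces $\Omega$ by $\Omega'=\Omega^{1/2}(I-P_x)\Omega^{1/2}$, which satisfies
\[
y^*\Omega'y=\min_{a\in\F}\,(y-ax)^*\Omega(y-ax).
\]
The difference $\Omega-\Omega'$ is PSD of rank at most one. A query to $A^*$ acts on $\Psi$ in the same way. This proves the claim.

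Let $\Omega_1$ be the value of $\Omega$ just after the batch, and let $\Psi_2,\Omega_2$ be the final values. Then
\begin{equation}\label{eq:schur}
y^*\Omega_1y=\min_{x\in\operatorname{range}(X)}(y-x)^*\Omega_0(y-x),\qquad
\rank(\Omega_1-\Omega_2)\le k_1,\qquad\rank(\Sigma^2-\Psi_2)\le k_2 .
\end{equation}
The trace $\tr(A)=\tr(B\Phi)$ is conditionally Gaussian with variance $\tr(\Psi_2\,\Phi^*\Omega_2\Phi)$.

\medskip\noindent\emph{Step 2: the batch nearly misses all but $k_0$ directions of the column space.} We construct a subspace $\cK\subseteq\F^b$ of dimension at most $k_0$ and a standard Gaussian matrix $\Gamma\in\F^{b\times(m+k)}$ such that
\begin{equation}\label{eq:miss}
|v^*\Phi^*x|\le\frac{\|\Gamma\|_2}{\sqrt d}\,|v|\,|x|\qquad\text{for all }v\perp\cK\text{ and }x\in\operatorname{range}(X).
\end{equation}
For this construction, condition on $H$ and $W$ instead of $\Phi$, and expose $\Phi$ gradually. At step $j$, expose $\Phi^*x_j$. This determines $w_j=\Sigma Zx_j$. If $x_j$ precedes the batch, also expose the answer $\Phi w_j$. The batch depends only on the answers that precede it, so every $x_j$ is determined by what was exposed before step $j$.

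Let $\cK_j$ be the span of the $w_i$ with $i<j$ and $i\le k_0$. Before step $j$, the block of $\sqrt d\,\Phi$ that maps $\cK_j^\perp$ to $\{x_1,\dots,x_{j-1}\}^\perp$ is conditionally standard Gaussian. Indeed, each exposure reveals at most one row or column of the current block, in a basis determined by the past. Since $x_j$ is a unit vector orthogonal to its predecessors, the projection of $\sqrt d\,\Phi^*x_j$ onto $\cK_j^\perp$ is conditionally standard Gaussian in that subspace.

Add to this projection a fresh standard Gaussian vector in $\cK_j$, and take the sum as column $j$ of $\Gamma$. Fill any remaining columns with fresh standard Gaussian vectors. Each column is standard Gaussian given the past, so $\Gamma$ is standard Gaussian. Let $\cK$ be the span of $w_1,\dots,w_{k_0}$, which contains every $\cK_j$. For $v\perp\cK$ and $j\le k_0+m$, the number $\sqrt d\,v^*\Phi^*x_j$ is entry $j$ of $v^*\Gamma$. This proves \eqref{eq:miss}.

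\medskip\noindent\emph{Step 3: the uncertainty left by the batch.} Let $g=\|\Gamma\|_2$. By Lemma~\ref{lem:gauss}(d), with probability at least $1-4e^{-u}$, the singular values of $\Phi$ are $1\pm O(\gamma)$ and $g^2\le(1+O(\gamma))m$. The rest of the proof is deterministic on this event.

Take a unit vector $v\perp\cK$ and any $x\in\operatorname{range}(X)$. Put $y=\Phi v$ and $e=y-x$. By \eqref{eq:miss},
\[
|y|^2=v^*\Phi^*e+v^*\Phi^*x\le|\Phi^*e|+\frac g{\sqrt d}\big(|y|+|e|\big).
\]
Since $e^*\Omega_0e=\theta^2|\Phi^*e|^2+|e|^2/d$, the Cauchy--Schwarz inequality gives
\[
|y|^2-\frac g{\sqrt d}|y|\ \le\ \sqrt{\theta^{-2}+g^2}\,\sqrt{e^*\Omega_0e}.
\]
The left side is at least $1-O(\gamma)$ because $d\ge m/\gamma^2$. Also $\theta^{-2}+g^2\le(1+O(\gamma))m$. Minimizing over $x$ and using \eqref{eq:schur}, we obtain
\[
v^*\Phi^*\Omega_1\Phi v\ \ge\ \lambda:=\frac{1-C\gamma}m\qquad\text{for all unit }v\perp\cK .
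\]

\medskip\noindent\emph{Step 4: counting dimensions.} By \eqref{eq:schur}, the same bound holds for $\Phi^*\Omega_2\Phi$ on a subspace of codimension at most $k_0+k_1$. This PSD matrix therefore has at least $b-k_0-k_1$ eigenvalues that are at least $\lambda$. So it dominates $\lambda$ times an orthogonal projection of that rank. Ky Fan's minimum principle gives
\[
\tr(\Psi_2\,\Phi^*\Omega_2\Phi)\ \ge\ \lambda\sum_{i>k_0+k_1}\lambda_i(\Psi_2),
\]
where the eigenvalues are in decreasing order. By Weyl's inequality and \eqref{eq:schur}, $\lambda_i(\Psi_2)\ge\sigma_{i+k_2}^2$ for $i\le b-k_2$. Hence the right side is at least $\lambda\sum_{i=k+1}^b\sigma_i^2$.
\end{proof}

\section{Variance Analysis}\label{sec:variance}

We now prove Theorem~\ref{thm:main} and Corollary~\ref{cor:limits}. Throughout this section $k+1\le\gamma^4m$. In particular,
\begin{equation}\label{eq:params}
\gamma\ge m^{-1/4}\qquad\text{and}\qquad\gamma^3m\ge m^{1/4}\ge1/\gamma .
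\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
We show that for every $A$, the output of Algorithm~\ref{alg:batch} satisfies
\begin{equation}\label{eq:upper}
\Var[T]\le\frac{1+C\gamma}m\Big(\|A-A_k\|_F^2+\chi\|A-A_\ell\|_F^2\Big).
\end{equation}
With $s=\lceil\gamma^3m\rceil$ and $q=\lceil\gamma m\rceil$, we have $n\ge(1-O(\gamma))m$ and $\rho=O(\gamma^2)$. Lemma~\ref{lem:range} gives $\E\|\Pi A\|_F^2\le(1+O(\gamma))\|A-A_\ell\|_F^2$. By Lemma~\ref{lem:var}, it remains to show that $\E\|PA\|_F^2\le(1+O(\gamma))\|A-A_k\|_F^2$.

Assume $A\ne0$ and condition on $S$. Let $B=Q^*A$, and let the rows of $Y$ be an orthonormal basis for its row space. Then $\Gamma=YR_1$ is standard Gaussian with at most $s$ rows. Let $\kappa=\sigma_{\max}(\Gamma)^2/\sigma_{\min}(\Gamma)^2$. For every matrix $D$,
\[
\sigma_{\min}(\Gamma)\|DB\|_F\le\|DBR_1\|_F\le\sigma_{\max}(\Gamma)\|DB\|_F .
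\]
The choice $D=I-UU^*$ minimizes the middle term among orthogonal projections of corank at most $k$. Therefore $\|(I-UU^*)B\|_F^2\le\kappa\|B-B_k\|_F^2$, and
\begin{equation}\label{eq:kappa}
\|PA\|_F^2=\|\Pi A\|_F^2+\|(I-UU^*)B\|_F^2\le\kappa\min_{\rank B'\le k}\|A-QB'\|_F^2 .
\end{equation}

Adding rows to $\Gamma$ cannot decrease $\kappa$, so to bound its mean we may assume there are exactly $s$ rows. By Lemma~\ref{lem:gauss}(d), $\kappa\le1+O(\sqrt{s/q})=1+O(\gamma)$ with probability at least $1-2e^{-s}$. Moreover $\kappa\le\|\Gamma\|_2^2\tr((\Gamma\Gamma^*)^{-1})$. By parts (d) and (c) of that lemma, these two factors have $L^4$ norms $O(q)$ and $O(s/q)$, so $\kappa$ has $L^2$ norm $O(s)$. By Cauchy--Schwarz and \eqref{eq:params},
\[
\E[\kappa\mid S]\le1+O(\gamma)+O(se^{-s/2})=1+O(\gamma).
\]
Take expectations in \eqref{eq:kappa} and apply Lemma~\ref{lem:range} with $j=k$.
\end{proof}

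Lemma~\ref{lem:key} handles ranks well below $m$. To cover an arbitrary $\sigma$, we take direct sums. Call a bounded random matrix \emph{$r$-hard} if every $(m,k)$-algorithm has mean squared error at least $r$ on it.

\begin{lemma}\label{lem:sum}
If $A^{(1)},\dots,A^{(J)}$ are independent and $A^{(j)}$ is $r_j$-hard, then their direct sum is $(\sum_jr_j)$-hard.
\end{lemma}
\begin{proof}
Fix a deterministic algorithm for the direct sum, and let $\mathcal T$ be its transcript. Given the earlier answers, each query is fixed, and block $j$ of its answer depends only on $A^{(j)}$. By induction, the blocks are independent given $\mathcal T$. So the mean squared error is at least $\sum_j\E\Var[\tr A^{(j)}\mid\mathcal T]$. An $(m,k)$-algorithm for $A^{(j)}$ alone can sample the other blocks, produce $\mathcal T$, and output $\E[\tr A^{(j)}\mid\mathcal T]$. Hence term $j$ is at least $r_j$.
\end{proof}

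\begin{lemma}\label{lem:profile}
If $\sigma$ has finite support, there is a random matrix that always satisfies $\sigma_i(A)\le\sigma_i$ for all $i$ and is $(1-C\gamma)\tail_k(\sigma)/m$-hard.
\end{lemma}
\begin{proof}
Let $b=\lfloor\gamma^3m\rfloor$, so that $k/b=O(\gamma)$. First suppose that $\sigma_{b+1}=0$, and write $t=\tail_k(\sigma)$. Lower $\sigma_1,\dots,\sigma_k$ to the value $\sigma_{k+1}$. This preserves $t$ and ensures $\sigma_1^2\le t$.

Draw $A$ as in Definition~\ref{def:instance}. On $\cE$ we have $|\tr(A)|\le2b\sqrt t$. To bound the error conditioned on $\cE$, we may therefore assume $|T|\le2b\sqrt t$, since clipping $T$ cannot increase that error. Lemma~\ref{lem:key}(b) gives
\[
\E|T-\tr(A)|^2\ge(1-4e^{-u})(1-C\gamma)\,t/m .
\]
Also $|\tr(A)|\le b\sqrt t\,\|\Phi\|_2\|Z\|_2$, and the right side has $L^4$ norm $O(b\sqrt t)$ by Lemma~\ref{lem:gauss}(d). So the complement of $\cE$ contributes $O(b^2te^{-u/2})$ to the mean squared error. By \eqref{eq:params}, this is $O(\gamma t/m)$, and $e^{-u}=O(\gamma)$. Thus $A$ conditioned on $\cE$ is $(1-O(\gamma))t/m$-hard. Dividing it by $1+C\gamma$ enforces the singular value bounds and costs another factor $1-O(\gamma)$.

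For general $\sigma$, split the indices into consecutive groups of $b$, and apply this construction to each group independently. Let $t_j$ be the sum of $\sigma_i^2$ over the last $b-k$ indices of group $j$. The direct sum obeys the singular value bounds, and by Lemma~\ref{lem:sum} it is $(1-O(\gamma))\sum_jt_j/m$-hard. Since $\sigma$ is nonincreasing, the first $k$ indices of group $j+1$ contribute at most $kt_j/(b-k)$ to $\tail_k(\sigma)$. Hence $\sum_jt_j\ge(1-k/b)\tail_k(\sigma)$.
\end{proof}

Over the reals, singular values with index far beyond $m$ can be made twice as costly by using symmetric blocks. We prove the following in Appendix~\ref{app:reflect}.

\begin{lemma}\label{lem:reflect}
Let $\F=\R$ and $h=\lceil m/\gamma^2\rceil$. There is a random symmetric orthogonal $h\times h$ matrix that is $(1-C\gamma)\,2h/m$-hard.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bounds]
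Over $\C$, apply Lemma~\ref{lem:profile} to longer and longer truncations of $\sigma$.

Over $\R$, apply Lemma~\ref{lem:profile} to $(\sigma_1,\dots,\sigma_L)$. Take the direct sum of the result with $J$ independent matrices from Lemma~\ref{lem:reflect}, the $j$th multiplied by $\sigma_{L+jh}$. The singular values of this sum are bounded by $\sigma$. Use Lemma~\ref{lem:sum} and let $J\to\infty$ to get
\[
\cR_\R(\sigma;m,k)\ge\frac{1-C\gamma}m\Big(\tail_k(\sigma)-\tail_L(\sigma)+2\sum_{j\ge1}h\,\sigma_{L+jh}^2\Big).
\]
By monotonicity, the last sum is at least $\tail_L(\sigma)-h\sigma_L^2$. Finally,
\[
h\sigma_L^2\le\frac h{L-k}\tail_k(\sigma)=O(\gamma^2)\tail_k(\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
Take $\gamma=((k+1)/m)^{1/8}$, so that $\gamma\to0$ and $\ell/(k+1)\to\infty$. For fixed $\sigma$ we have $\tail_\ell(\sigma)\to0$, and the first claim follows from Theorem~\ref{thm:main}.

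For the second, let $c_p(k)=\max_{r>k}(r-k)r^{-2/p}$. This is the largest value of $\|A-A_k\|_F^2$ on the Schatten-$p$ unit ball, by a standard convexity argument. (For $p=1$ it is the inequality of \cite{GSTV07} used in \cite{MMMW21}.) Indeed, the vector $(\sigma_i(A)^p)_i$ is a convex combination of zero and the flat vectors $(1/r,\dots,1/r,0,\dots)$, and the tail is a convex function of this vector.

Theorem~\ref{thm:main}, applied to the maximizing flat profile, gives the lower bound $(1-o(1))c_p(k)/m$. Inequality \eqref{eq:upper} gives the upper bound $(1+o(1))(c_p(k)+c_p(\ell))/m$. We have $c_p(\ell)\le(\ell+1)^{1-2/p}$, and taking $r=2k+1$ gives $c_p(k)\ge2^{-2/p}(k+1)^{1-2/p}$. Hence $c_p(\ell)=o(c_p(k))$. For $p=1$, the maximum is at $r=1$ if $k=0$, and at $r=2k$ otherwise.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:reflect}}\label{app:reflect}

We allow all $M=m+k$ queries to be adaptive. Note that $M/h=O(\gamma^2)$ and $M^{-1/2}\le\gamma^2$. Let $w=\lceil\sqrt h\rceil$, and draw an integer $r$ with probability
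\[
\pi(r)\ \propto\ \max\big\{0,\ w-|r-\lfloor h/2\rfloor|\big\}^2 .
\]
Let $D$ be the orthogonal projection onto a uniformly random $r$-dimensional subspace of $\R^h$, and let $A=2D-I$. Queries to $A$, $A^T$ and $D$ are equivalent, and $\tr(A)=2r-h$. So it suffices to show that every estimate of $r$ has mean squared error at least $(1-O(\gamma))h/(2M)$.

\medskip\noindent\textbf{Reduction to scalar observations.} Fix $r$. We maintain the following invariant after $j$ queries. The algorithm knows a $D$-invariant subspace $\mathcal W_j$ of dimension $2j$ and the action of $D$ on it. Given everything revealed so far, the restriction of $D$ to $\mathcal W_j^\perp$ is a uniformly random projection of rank $r-j$.

We may assume that the next query is a unit vector $x\in\mathcal W_j^\perp$. Then $\beta_j=x^TDx$ has conditional law
\[
\beta_j\sim\operatorname{Beta}\Big(\frac{r-j}2,\ \frac{h-r-j}2\Big).
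\]
Both parameters are positive because $M+w$ is much smaller than $h$. Since $|Dx|^2=\beta_j$, we can write
\[
Dx=\beta_jx+\sqrt{\beta_j(1-\beta_j)}\,y,
\]
where $y$ is a unit vector orthogonal to $x$ and $\mathcal W_j$. By rotation invariance, $y$ is uniform among such vectors and independent of $\beta_j$. The identity $D^2=D$ determines $Dy$, and it shows that the span of $x$ and $y$ is invariant, with $D$ of rank one on it. Add this plane to $\mathcal W_j$. The conditional law of $D$ is invariant under all rotations of the new orthogonal complement, so the invariant is preserved.

Thus, given $r$, the variables $\beta=(\beta_0,\dots,\beta_{M-1})$ are independent. The transcript can be generated from them using randomness independent of $(r,\beta)$. Averaging over that randomness cannot increase the squared error, so we may assume that the estimate $\hat r$ is a function of $\beta$.

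\medskip\noindent\textbf{Neighboring ranks are close.} Let $f_r$ be the density of $\beta$. These densities form an exponential family with natural parameter $r$ and log-partition function
\[
\psi(r)=\sum_{j=0}^{M-1}\Big[\ln\Gamma\Big(\frac{r-j}2\Big)+\ln\Gamma\Big(\frac{h-r-j}2\Big)\Big],
\]
where $\Gamma$ now denotes the gamma function. Since $(\ln\Gamma)''(x)=1/x+O(1/x^2)$ for $x\ge1$, we have $\psi''(r)\le(1+O(\gamma))\,2M/h$ for all real $r$ with $|r-h/2|\le w+2$. For integers $r$ with $\pi(r)>0$, it follows that
\[
\int\big(\sqrt{f_{r+1}}-\sqrt{f_r}\big)^2
=2-2\exp\Big(\psi(r+\tfrac12)-\frac{\psi(r)+\psi(r+1)}2\Big)
\le(1+O(\gamma))\frac M{2h}.
\]
The prior satisfies $\sum_r(\sqrt{\pi(r+1)}-\sqrt{\pi(r)})^2=O(w^{-2})=O(1/h)$. Let $p(r,\beta)=\pi(r)f_r(\beta)$ and $p_+(r,\beta)=p(r+1,\beta)$. Take $L^2$ norms with respect to counting measure in $r$ and Lebesgue measure in $\beta$. By the triangle inequality and $M^{-1/2}\le\gamma^2$,
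\[
\eta:=\big\|\sqrt{p_+}-\sqrt p\,\big\|_{L^2}\le(1+O(\gamma))\sqrt{\frac M{2h}} .
\]

\medskip\noindent\textbf{The error bound.} We finish with a discrete, Hellinger form of the van Trees argument. Let $\mu^2=\E(\hat r-r)^2$, which we may assume is finite. Shifting the index of summation shows that
\[
\sum_r\int(\hat r-r)(p_+-p)\,d\beta=1 .
\]
Factor $p_+-p=(\sqrt{p_+}-\sqrt p)(\sqrt{p_+}+\sqrt p)$. We have $\|(\hat r-r)\sqrt p\|_{L^2}=\mu$ and $\|(\hat r-r)\sqrt{p_+}\|_{L^2}\le\mu+1$. So Cauchy--Schwarz gives $1\le\eta(2\mu+1)$. Since $\sqrt{M/h}=O(\gamma)$, we conclude that
\[
\mu\ge\frac1{2\eta}-\frac12\ge(1-O(\gamma))\sqrt{\frac h{2M}} .
\]
The mean squared error for the trace is $4\mu^2\ge(1-O(\gamma))\,2h/m$, as claimed.\qed

\end{document}
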